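# Worst-case convergence of the k-medoids algorithm: polynomial on the line, exponential in the Manhattan plane

Claude

*Autonomous unpublished manuscript*

The k-medoids algorithm alternates cluster assignment and centre update until the centres stop moving. Its quantum versions are analysed one iteration at a time, so their total cost depends on an iteration count that those analyses leave open. We bound this count for exact updates and worst-case initial centres. For $N$ weighted points on a line, the algorithm stops within $kN(N+1)+1$ iterations, provided that a centre which is already optimal is not moved. The same proof applies to Lloyd's k-means algorithm. This settles the question of whether k-means converges in polynomially many iterations in one dimension, where the earlier bounds for general $k$ were exponential in $k$ or depended on the spread of the data. In the plane with the Manhattan distance, for all $k\ge3$ and $N\ge500k$, we construct instances on which k-medoids needs at least $(N/(250k))^{\lfloor(k-1)/2\rfloor}$ iterations. In this range the worst case is therefore $(N/k)^{\Theta(k)}$ in every dimension above one, which is $2^{\Omega(N)}$ for a suitable $k$.

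## I. INTRODUCTION

Alternating minimization is the standard way to cluster data. Each point is attached to its nearest centre, each centre is moved to the best position for its cluster, and the two steps are repeated. With means as centres, this is Lloyd's k-means algorithm [1]. With data points as centres and the sum of distances as the cost, it is the Voronoi-iteration k-medoids algorithm [2, 3].

Quantum algorithms accelerate the individual steps [4–6]. Aïmeur, Brassard and Gambs [4] perform a k-medoids centre update with $O(N^{3/2})$ distance queries. Li et al. [5] use parallel amplitude estimation to perform an approximate iteration for the Manhattan distance, in a time whose dependence on $N$ is $\widetilde O(N^{1/2})$. To obtain the cost of a run, such a bound must be multiplied by the number of iterations. The elementary bound on this number is $\binom Nk$, the number of possible sets of centres.

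*Result.* We show that the elementary bound can be replaced by a polynomial in dimension $M=1$, and that it is correct up to a constant in the exponent for every $M\ge2$. Throughout, coincident points are treated as one weighted point, and a centre that is already optimal for its cluster is kept. All other ties may be broken arbitrarily.

**Theorem 1.** *For any $N$ points on the real line with positive weights, and any $k$ distinct initial centres, the k-medoids algorithm and the k-means algorithm with exact updates both stop within $kN(N+1)+1$ iterations.*

**Theorem 2.** *Let $k\ge3$ and $N\ge500k$. There are $N$ distinct points in the plane, with integer coordinates of $O(k\log N)$ bits, and $k$ initial centres among them, on which the k-medoids algorithm with the Manhattan distance and exact updates performs at least*

$$
\Big(\frac{N}{250k}\Big)^{\lfloor (k-1)/2\rfloor}
$$

*iterations.*

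Since $\binom Nk\le(eN/k)^k$, Theorem 2 determines the worst case as $(N/k)^{\Theta(k)}$ in its range of parameters. Taking $k=\lfloor N/500\rfloor$ gives $2^{\Omega(N)}$ iterations. For fixed $k$, the count grows as a power of $N$ whose exponent is proportional to $k$. The theorem extends to $M>2$ by adding zero coordinates, and to the Chebyshev distance through the isometry $(x,y)\mapsto(x+y,x-y)$.

*Related work.* Iteration counts have been studied mainly for k-means. Inaba, Katoh and Imai [7] gave the general bound $N^{O(kM)}$. On the line, Dasgupta [8] proved a linear lower bound, and a linear upper bound for $k<5$. Har-Peled and Sadri [9] proved the bound $O(N\Delta^2)$ on the line, where the spread $\Delta$ is the ratio of the largest distance to the smallest. The spread can be exponential in the input length.

Arthur and Vassilvitskii [10] found superpolynomial examples in high dimension, and Vattani [11] found exponential examples in the plane. This left the line as the undecided case, and to our knowledge Theorem 1 is the first bound there that is polynomial in $N$ and $k$ alone. One-dimensional clustering can be solved optimally by dynamic programming [12], but that does not make local search fast: the Hartigan–Wong method can take exponentially many steps on the line [13]. Polynomial bounds for k-means are also known for randomly perturbed inputs [14].

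Work on the k-medoids iteration has concentrated on the cost of a step and the quality of the output [15, 16]. We know of no earlier superpolynomial lower bound on its length. TABLE I summarizes the comparison.

TABLE I. Worst-case numbers of iterations.

| algorithm | dimension | bound |
|---|---|---|
| k-means [7] | $M$ | $N^{O(kM)}$ |
| k-means, $k<5$ [8] | 1 | $O(N)$ |
| k-means [9] | 1 | $O(N\Delta^2)$ |
| k-means, $k=\Theta(N)$ [11] | 2 | $2^{\Omega(N)}$ |
| k-means and k-medoids (Theorem 1) | 1 | $O(kN^2)$ |
| Manhattan k-medoids, $3\le k\le N/500$ (Theorem 2) | $M\ge2$ | $(N/k)^{\Theta(k)}$ |

The proofs draw on three earlier ideas. The auxiliary partitions used for Theorem 1 come from a discrete form of the shooting method for scalar quantizers, due to Lloyd (his Method II [1]) and Max [17]. Controlling a one-dimensional evolution by comparison with stationary solutions and by counting crossings is familiar from the work of Zelenyak and Matano on parabolic equations [18]. For Theorem 2, we follow Vattani [11] in using a chain of scaled gadgets, each of which repeatedly restarts the next. Related counters occur in local search on paths [19]. Our gadgets have many states each, which yields the bound for fixed $k$.

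Sec. II reviews the algorithms. Sec. III proves Theorem 1, Sec. IV proves Theorem 2, and Sec. V concludes. Two lemmas are proved in the appendices.

## II. REVIEW OF THE k-MEDOIDS ALGORITHM AND ITS VARIANTS

### A. Review of the classical algorithms

Let $X\subset\mathbb R^M$ be a finite set in which each point $x$ has a weight $w_x>0$, and let $d(x,y)=\|x-y\|_1$. A medoid of $S\subseteq X$ is a point $c\in S$ that minimizes $\sum_{x\in S}w_x\,d(x,c)$.

**Algorithm 1.** The k-medoids algorithm.

- **Input:** The data $X$ and $k$ distinct initial centres in $X$.
- **Step 1. Cluster assignment.** Attach every point to a nearest centre.
- **Step 2. Centre update.** Replace every centre that is not a medoid of its cluster by one that is.
- **Stopping rule.** Stop if no centre has moved. Otherwise return to Step 1.

Every iteration except the last strictly lowers the total cost. No set of centres can therefore recur, and there are at most $\binom Nk$ iterations.

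The k-means algorithm has the same form, with the Euclidean distance, arbitrary initial centres, and the weighted mean in Step 2. It can produce empty clusters, whose centres may be kept or deleted.

### B. Review of the quantum algorithms

The algorithm of Ref. [4] computes exact medoids. That of Ref. [5] minimizes estimates of the average distances, each with error at most $\epsilon$. On unweighted integer data, two unequal averages in a cluster differ by at least $1/N$. Hence, for $\epsilon<1/(2N)$, it also returns exact medoids whenever its subroutines succeed. Our theorems concern this exact regime.

A run can instead be stopped as soon as the average cost falls by less than $\epsilon$. It then has at most $1+\operatorname{diam}(X)/\epsilon$ iterations, but its final centres need not be stable. Theorem 2 does not apply to that stopping rule at coarse precision.

## III. POLYNOMIAL BOUND ON THE LINE

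We introduce a family of potential functions in Sec. III A and use it to count iterations in Sec. III B.

### A. Potential functions

Let $X\subset\mathbb R$ and fix $z\ge1$. A *block* is a nonempty set of consecutive data points. A *best centre* of a block $S$ is a minimizer over $\mathbb R$ of the convex function

$$
f_S(c)=\sum_{x\in S}w_x|x-c|^z. \tag{1}
$$

The best centres form a closed subinterval of $[\min S,\max S]$. For $z=2$, the only best centre is the mean. For $z=1$, the minimum is attained at a point of $S$, so the medoids are exactly the best centres that lie in $S$.

A *run* is a finite sequence $C^0,\dots,C^T$ of nonempty subsets of $\mathbb R$, each of size at most $k$, with the following property. At iteration $t$, every data point is attached to a nearest centre in $C^t$, and $C^{t+1}$ contains a best centre of every nonempty cluster. These clusters are blocks, because Voronoi cells on the line are intervals. The definition covers both algorithms, with any tie-breaking and any treatment of empty clusters.

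We measure a run against an auxiliary partition that stays fixed. A *ruler* is a sequence

$$
\gamma_0<p_1<\gamma_1<p_2<\dots<p_R<\gamma_R,\qquad p_r\in X, \tag{2}
$$

with the two properties below. We call the points $p_r$ its *marks*, and the open interval $J_r=(\gamma_{r-1},\gamma_r)$ the *cell* of $p_r$.

- **(R1)** Each mark is the midpoint of its cell.
- **(R2)** If the marks contained in a block are exactly $p_r,\dots,p_s$, where $r\le s$, then all best centres of the block lie in $(\gamma_{r-1},\gamma_s)$.

The number of marks need not equal $k$. This freedom allows a ruler to be fitted to any block.

**Lemma 1.** (Existence of rulers). *Let $I$ be a block, let $c$ be smaller than every best centre of $I$, and let $V\subset\mathbb R$ be finite. There is a ruler such that $I$ contains a mark, the cells of all marks in $I$ lie to the right of $c$, and no $\gamma_r$ belongs to $V$.*

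*Proof.* See Appendix A. ∎

For a ruler and a set $C$ of at most $k$ centres, let $\Phi(C)$ be the number of cells that contain a centre. Clearly $0\le\Phi(C)\le k$.

**Lemma 2.** (Monotonicity). *Suppose that no $\gamma_r$ occurs as a centre in the run. Then $\Phi(C^{t+1})\ge\Phi(C^t)$ for every $t$. The inequality is strict if, at iteration $t$, some cluster contains a mark while its centre lies in none of the cells of its marks.*

*Proof.* Let $K$ be the number of clusters at iteration $t$ that contain a mark.

First consider cluster assignment. Suppose that $J_r$ contains a centre of $C^t$. By (R1), $J_r$ is an open ball around $p_r$, so the centre to which $p_r$ is attached also lies in $J_r$. Map each occupied cell to the cluster containing its mark. The cells are disjoint, so this map is injective, and $\Phi(C^t)\le K$. Every cluster in its image has its centre in the cell of one of its own marks. Under the additional hypothesis, some cluster containing a mark is missed, and $\Phi(C^t)\le K-1$.

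Now consider centre update. By (R2), a cluster with marks $p_r,\dots,p_s$ receives a new centre in $(\gamma_{r-1},\gamma_s)$. This centre is not an endpoint of a cell, so it lies in one of $J_r,\dots,J_s$. Different clusters have disjoint sets of marks. Hence $\Phi(C^{t+1})\ge K$. ∎

### B. Complexity analysis

Call the update of a nonempty cluster *productive* if its current centre is not a best centre. A productive update is *rightward* if the current centre is smaller than all best centres, and *leftward* otherwise.

Fix a run and a block $I$. Consider all iterations at which $I$ is a cluster and its update is rightward, and suppose there is at least one. Let $c$ be the largest of the current centres of $I$ at these iterations. Apply Lemma 1 to $I$ and $c$, with $V$ the set of all centres in the run.

By Lemma 2, the potential of the resulting ruler never decreases. It increases at each of the iterations under consideration, because the centre of $I$ is then at most $c$, while the cells of its marks lie to the right of $c$. The potential is an integer between $0$ and $k$, so there are at most $k$ such iterations.

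Reflecting the line gives the same bound for leftward updates. There are at most $N(N+1)/2$ blocks, so every run satisfies

$$
\#\{\text{productive updates}\}\le 2k\cdot\frac{N(N+1)}2=kN(N+1). \tag{3}
$$

In both algorithms, every iteration except the last contains a productive update. This proves Theorem 1. ∎

Inequality (3) holds for every $z\ge1$ and every run as defined above. In particular, it remains true if centres of empty clusters are relocated, or if an optimal centre is replaced by another optimal one, as quantum minimum finding may do.

## IV. EXPONENTIAL LOWER BOUND IN THE PLANE

We describe the instance in Sec. IV A and count its iterations in Sec. IV B. Integer weights stand for repeated points, which are separated at the end.

### A. Construction

Fix $n\ge1$ and an odd integer $m\ge5$, and put

$$
\Lambda=3(m+2),\qquad \mu=\frac1{4\Lambda}. \tag{4}
$$

Define *stations* $P_0,\dots,P_m$ by $P_0=(0,0)$ and

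$$
P_r-P_{r-1}=\begin{cases}(4,2),& r\in\{1,m\},\\ (1,2),& r\text{ even},\\ (2,1),& r\text{ odd},\ 1<r<m.\end{cases} \tag{5}
$$

Write $P_s=(x_s,y_s)$, $F_s=x_s+y_s$ and $G_s=x_s-y_s$. Then $d(P_r,P_s)=|F_r-F_s|$ and $F_m=\Lambda$. Moreover,

$$
G_0=0,\qquad G_m=3,\qquad G_s=\begin{cases}1,&s\text{ even},\\2,&s\text{ odd}\end{cases}\quad(0<s<m). \tag{6}
$$

Thus $F_s$ records progress along the stations, while $G_s$ records parity and singles out the two ends.

The instance has levels $0,1,\dots,n$, each with its own coordinates. The point with coordinates $v$ at level $i-1$ has coordinates

$$
(\Lambda,-5\Lambda)+\mu v \tag{7}
$$

at level $i$. Each level $i\ge1$ consists of the points in TABLE II. Level $0$ consists only of $P_0$, with weight $118$, and $P_m$, with weight $100$.

TABLE II. The points of a level $i\ge1$, in the coordinates of that level.

| point | position | weight |
|---|---|---|
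| station $P_0$ | $(0,0)$ | $h_0=60m$ |
| station $P_s$, $0<s<m$ | Eq. (5) | $h_s=5$ for odd $s$, $17$ for even $s$ |
| station $P_m$ | Eq. (5) | $h_m=71m-28$ |
| anchor $Z$ | $(-4\Lambda,\ 0)$ | $22m$ |
| $Q_r$, $1\le r\le m$ | $(-2\Lambda+(F_r-1)/2,\ 0)$ | $\omega_1=\omega_m=16$; otherwise $\omega_r=18$ for odd $r$, $26$ for even $r$ |
| link $A$ | $(\Lambda,\ -2\Lambda-1/2-5\mu/4)$ | $6$ |
| link $B$ | $(\Lambda,\ -2\Lambda-1-\mu/4)$ | $6$ |
| link $U$ | $(\Lambda+\mu\Lambda,\ -2\Lambda-3/4)$ | $36$ |

The interior stations have total weight $11(m-1)$, and the points $Q_r$ have total weight $22m-8$. A level $i\ge1$ has total weight $186m+1$.

A *configuration* consists of $2n+1$ centres: the $n$ anchors and one station of each level. We call the centre at a station of level $i$ *walker $i$*, and denote the index of its station by $s_i$. For $i<n$, the *target* of walker $i$ is $m$ if $s_{i+1}$ is even and $0$ if $s_{i+1}$ is odd. The target of walker $n$ is $0$.

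The link $U$ sets the target of the walker below. The links $A$ and $B$ report when that walker has reached it. The points $Q_r$ pass between a walker and its anchor, keeping the walker close to indifference between its present station and the next one.

**Lemma 3.** (One iteration). *An iteration of Algorithm 1 maps every configuration to a configuration. All nearest centres and all medoids are unique, and the following rules hold.*

1. *Walker $0$ moves to its target, or stays there.*
2. *A walker $i\ge1$ at its target stays there.*
3. *A walker $i\ge1$ at the end opposite its target moves one station towards the target.*
4. *A walker $i\ge1$ at an interior station moves one station towards its target if walker $i-1$ is at its own target. Otherwise it stays.*

*Proof.* See Appendix B. ∎

### B. Complexity analysis

Start with every walker at $P_m$. The algorithm stops after finitely many iterations, in a configuration where nothing moves. In that configuration walker $0$ is at its target by rule 1. Rules 3 and 4 then show, by induction on $i$, that every walker is at its target. In particular, walker $n$ has travelled from $P_m$ to $P_0$.

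A *sweep* of a walker is a time interval that begins with the walker at one end and finishes with it at the other. Consider a sweep of walker $i\ge1$ from $P_0$ to $P_m$. The walker moves by at most one station per iteration. Hence the sweep contains times $t_1<\dots<t_{m-1}$ such that the walker leaves $P_s$ at iteration $t_s$.

By rule 4, walker $i-1$ is at its target at each time $t_s$. That target alternates between $0$ and $m$ with the parity of $s$. The intervals $[t_s,t_{s+1}]$ are therefore $m-2$ sweeps of walker $i-1$ with disjoint interiors. The same argument applies to a sweep in the other direction.

Walker $n$ makes a sweep, so walker $0$ makes at least $(m-2)^n$ sweeps with disjoint interiors. The number $T$ of iterations thus satisfies

$$
T\ge(m-2)^n. \tag{8}
$$

Given $k\ge3$ and $N\ge500k$, let $n=\lfloor(k-1)/2\rfloor$, and let $m$ be the largest odd integer not exceeding $\xi=N/(100k)$. Then $m\ge5$ and

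$$
m-2\ge\max\{3,\xi-4\}\ge\frac{3\xi}7\ge\frac N{250k}. \tag{9}
$$

If $k$ is even, add one distant point with its own centre. The total weight is at most $n(186m+1)+219\le100km\le N$. Increase the weight of one anchor until the total is $N$. Neither change affects the run.

Choose the unit of length at level $i$ to be $4(4\Lambda)^i$, and put the origin of level $0$ at $(0,0)$. All coordinates are then integers of $O(k\log N)$ bits, and every strict comparison in Lemma 3 has a margin of at least $1$.

Finally, multiply all coordinates by $2N^2$ and shift the copies of each point horizontally by distinct integers in $[0,N)$. The shifts change each distance by less than $N$ and each cluster cost by less than $N^2$. Every strict comparison between different original points is preserved. By induction, the centres of the new run are copies of those of the original run, so the new run is at least as long. Together with Eqs. (8) and (9), this proves Theorem 2. ∎

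## V. CONCLUSION

The worst-case number of exact k-medoids iterations for the Manhattan distance is polynomial on the line and exponential in every higher dimension. The bound on the line also holds for k-means. Combined with Vattani's construction [11], it shows that Lloyd's algorithm has a worst-case iteration count polynomial in $N$ and $k$ in dimension one and in no other dimension.

For quantum clustering, Theorem 2 shows that fast individual steps do not suffice. An implementation that performs every exact iteration until the centres are stable can need $(N/k)^{\Omega(k)}$ iterations on planar data. This is a statement about that iteration from worst-case initial centres. It does not cover random initialization, or algorithms that reach a stable clustering by another route.

The correct polynomial on the line remains to be determined. For k-means with fixed $k\ge5$, it lies between $N$ and $N^2$.

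## Appendix A: Proof of *Lemma* 1

For $S\subseteq X$ and $\gamma\notin X$, define

$$
D(S,\gamma)=\sum_{x\in S}w_x\operatorname{sgn}(x-\gamma)\,|x-\gamma|^{z-1}. \tag{A1}
$$

An interval in the first argument stands for the data points it contains. For a block $S$ we have $D(S,\gamma)=-f_S'(\gamma)/z$. By convexity, $D(S,\gamma)>0$ exactly when all best centres of $S$ exceed $\gamma$. Likewise, $D(S,\gamma)<0$ exactly when all of them are smaller than $\gamma$.

Let $p<\gamma<p'$, where $p\in X\cup\{-\infty\}$ and $p'\in X\cup\{+\infty\}$. Call this triple *balanced* if

$$
D\big((p,p'],\gamma\big)>0\ \text{ when } p'\text{ is finite},\qquad
D\big([p,p'),\gamma\big)<0\ \text{ when } p\text{ is finite}. \tag{A2}
$$

**(i) Completing a triple.** Given $p<\gamma$, let $p'$ be the smallest data point with $D((p,p'],\gamma)>0$, or $+\infty$ if there is none. Then $p'>\gamma$. By minimality, $D((p,p'),\gamma)\le0$. If $p$ is finite, including it adds a strictly negative term, so the triple is balanced. By reflection, any pair $\gamma<p'$ can also be completed on the left to a balanced triple.

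**(ii) The first triple.** Let $p$ be the last data point before $I$, or $-\infty$ if there is none. Let $c^-$ be the smallest best centre of $I$. Choose

$$
\max\{p,c\}<\gamma<c^-, \tag{A3}
$$

with $\gamma$ outside the countable additive group $H$ generated by $X\cup V$. Complete $p<\gamma$ to a triple $(p,\gamma,p')$ as in (i). Since $I=X\cap(p,\max I]$ and $D(I,\gamma)>0$, we have $p'\in I$.

**(iii) Extension.** Reflect $\gamma$ in $p'$ to obtain $\gamma'=2p'-\gamma>p'$, and complete $p'<\gamma'$ as in (i). Repeat until the right end of a triple is $+\infty$. Extend to the left in the same way, starting by reflecting $\gamma$ in $p$ if $p$ is finite. Both processes terminate, because they move strictly through the finite set $X$.

Reflection in a data point preserves the complement of $H$. Hence none of the reflected points belongs to $X\cup V$. After relabelling, we have

$$
-\infty=p_0<\gamma_0<p_1<\dots<p_R<\gamma_R<p_{R+1}=+\infty, \tag{A4}
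$$

where every triple $(p_r,\gamma_r,p_{r+1})$ is balanced and (R1) holds.

**(iv) Verification.** Let the marks of a block $S$ be $p_r,\dots,p_s$, so that $S\subset(p_{r-1},p_{s+1})$. If $S$ has no point to the left of $\gamma_{r-1}$, then $D(S,\gamma_{r-1})>0$. Otherwise $S$ contains every data point of $(\gamma_{r-1},p_r]$, and its points to the left of $\gamma_{r-1}$ all lie in $(p_{r-1},\gamma_{r-1})$. In that case

$$
D(S,\gamma_{r-1})\ge D\big((p_{r-1},p_r],\gamma_{r-1}\big)>0. \tag{A5}
$$

Symmetrically, $D(S,\gamma_s)<0$. This proves (R2).

The first mark in $I$ is $p'$, and its cell has left endpoint $\gamma>c$. So the cells of all marks in $I$ lie to the right of $c$. ∎

## Appendix B: Proof of *Lemma* 3

We work in the coordinates of level $i$, and write $s=s_i$ and $s'=s_{i-1}$.

**(i) Stations, anchors and the points $Q_r$.** By Eq. (7), centres of lower levels have height less than $-4\Lambda$, and centres of higher levels have height at least $20\Lambda^2$. Every station is within $\Lambda$ of walker $i$ and at least $4\Lambda$ from $Z$, so it joins walker $i$. The anchor joins its own cluster.

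The point $Q_r$ is within $5\Lambda/2$ of $Z$, so only $Z$ and walker $i$ compete for it. We have

$$
d(Q_r,P_s)-d(Q_r,Z)=F_s-F_r+1. \tag{B1}
$$

Consecutive values of $F$ differ by at least $3$. Hence $Q_r$ joins walker $i$ if $s<r$, and joins $Z$ otherwise.

**(ii) Links.** Write the height of a link as $-2\Lambda-\theta$. Its distances to walkers $i$ and $i-1$ are, respectively,

$$
\begin{aligned}
A,B:&\qquad 3\Lambda+\theta-G_s, &&3\Lambda-\theta+\mu G_{s'},\\
U:&\qquad 3\Lambda+\theta+\mu\Lambda-G_s, &&3\Lambda-\theta+\mu(\Lambda-F_{s'}).
\end{aligned} \tag{B2}
$$

The anchor of level $i-1$ and all centres below level $i-1$ are at distance at least $3\Lambda-\theta+4\mu\Lambda$. The anchor of level $i$ and all centres of higher levels are at distance more than $4\Lambda$. All of these are farther away than walker $i-1$.

Comparing the distances in (B2), a link joins walker $i$ exactly under the following condition:

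$$
A:\ G_s+\mu G_{s'}>1+\tfrac52\mu,\qquad
B:\ G_s+\mu G_{s'}>2+\tfrac12\mu,\qquad
U:\ G_s-\mu F_{s'}>\tfrac32. \tag{B3}
$$

Otherwise it joins walker $i-1$. Since $\mu\le1/84$ and $0\le\mu F_{s'}\le1/4$, Eq. (6) shows that equality never occurs and gives TABLE III.

TABLE III. Links of level $i$ that join walker $i$, and their total weight $\sigma$.

| position of walker $i$ | walker $i-1$ not at its target | walker $i-1$ at its target |
|---|---|---|
| $s=0$ | none, $\sigma=0$ | none, $\sigma=0$ |
| $s$ even, interior | none, $\sigma=0$ | $A$, $\sigma=6$ |
| $s$ odd, interior | $A,B,U$, $\sigma=48$ | $A,U$, $\sigma=42$ |
| $s=m$ | $A,B,U$, $\sigma=48$ | $A,B,U$, $\sigma=48$ |

Walker $i$ can also receive links of level $i+1$. Let $u\in\{0,1\}$ indicate whether it receives $U$, and let $\nu\in\{0,6,12\}$ be the weight it receives from $A$ and $B$. For $i=n$, put $u=\nu=0$.

TABLE III, applied at level $i+1$, shows that $u=1$ exactly when the target of walker $i$ is $m$. It also shows that $\nu=12u$ whenever walker $i$ is not at its target.

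**(iii) The medoids are anchors and stations.** An anchor carries more than half of the weight of its cluster. By the triangle inequality it is the unique medoid.

In the cluster of walker $i$, set aside a weight $h$ at each of $P_0$ and $P_m$, and let $W$ be the remaining weight. For $i\ge1$, take $h=60m$, so that

$$
W\le(11m-28)+11(m-1)+(22m-8)+96=44m+49<h.
$$

For $i=0$, take $h=100$, so that $W\le66<h$.

Let $f$ be the cost function of this cluster. Every point $y$ of the cluster other than a station satisfies $d(y,P_m)\ge\Lambda=d(P_0,P_m)$. Hence

$$
\begin{aligned}
f(y)-f(P_0)&\ge h\big[d(y,P_0)+d(y,P_m)-\Lambda\big]-W\,d(y,P_0)\\
&\ge(h-W)\,d(y,P_0)>0.
\end{aligned} \tag{B4}
$$

Every medoid of the cluster is therefore a station.

**(iv) Level 0.** By (B2),

$$
f(P_m)-f(P_0)=18\Lambda-36\Lambda u+3\nu.
$$

Since $\Lambda\ge21$ and $0\le\nu\le12$, this is negative for $u=1$ and positive for $u=0$. This proves rule 1.

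**(v) Levels $i\ge1$.** For $1\le r\le m$, define the slope

$$
\delta_r=\frac{f(P_r)-f(P_{r-1})}{F_r-F_{r-1}}.
$$

By Eq. (5), $(G_r-G_{r-1})/(F_r-F_{r-1})=(-1)^{r-1}/3$. Using (B2) at levels $i$ and $i+1$, we obtain

$$
\delta_r=O_r(s)-36u+(-1)^{r-1}\frac{\nu-\sigma}3,\qquad
O_r(s)=\sum_{j>s}\omega_j+\sum_{j<r}h_j-\sum_{j\ge r}h_j. \tag{B5}
$$

The slopes increase by at least $2$ at each station, since

$$
\delta_{r+1}-\delta_r=2h_r+(-1)^r\,\frac{2(\nu-\sigma)}3\ge
\begin{cases}34-32=2,& r\text{ even},\\ 10-8=2,& r\text{ odd}.\end{cases} \tag{B6}
$$

Consequently, $\delta_r=-1$ makes $P_r$ the unique medoid, and $\delta_r=+1$ makes $P_{r-1}$ the unique medoid.

TABLE II gives $O_1(0)=31$. We also have $O_s(s)=O_s(s-1)-\omega_s$ and $O_{s+1}(s)=O_s(s)+2h_s$. By induction, for interior $s$,

$$
\big(O_s(s),O_{s+1}(s)\big)=\begin{cases}(15,25),&s\text{ odd},\\(-1,33),&s\text{ even},\end{cases} \tag{B7}
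$$

and $O_m(m)=17$. At an interior station we have $\nu=12u$, so Eq. (B5) and TABLE III give TABLE IV.

TABLE IV. The deciding slope at an interior station.

| target | parity of $s$ | slope | walker $i-1$ not at its target | walker $i-1$ at its target |
|---|---|---|---|---|
| $m$ | even | $\delta_{s+1}=1-\sigma/3$ | $+1$ | $-1$ |
| $m$ | odd | $\delta_{s+1}=\sigma/3-15$ | $+1$ | $-1$ |
| $0$ | even | $\delta_s=\sigma/3-1$ | $-1$ | $+1$ |
| $0$ | odd | $\delta_s=15-\sigma/3$ | $-1$ | $+1$ |

In each row, the walker stays if walker $i-1$ is not at its target, and otherwise moves one station towards its own target. This proves rule 4.

If $s=0$ and the target is $m$, then $\delta_1=31-36+4=-1$, so the walker moves to $P_1$. If $s=m$ and the target is $0$, then $\delta_m=17-16=1$, so it moves to $P_{m-1}$. This proves rule 3.

If $s=0$ is the target, then $\delta_1=31+\nu/3>0$. If $s=m$ is the target, then $\delta_m=-35+\nu/3<0$. By (B6), the walker stays in both cases, which proves rule 2. ∎
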